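# The Saturation of FedAvg and FedProx: How Client Distributions Limit Usable Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

In kernel regression, FedAvg and FedProx are known to match the guarantees of centralized gradient descent under arbitrary covariate heterogeneity, provided the clients share a target in the reproducing kernel Hilbert space (RKHS). Gradient descent has a further property: its rate keeps improving as the target gets smoother.

In this paper, we show that two local steps can destroy this property, and we determine when they do. We consider a Sobolev RKHS of order $\beta$ and a fixed number of clients whose pooled covariate distribution is uniform. Both algorithms attain the minimax rate up to smoothness $2\beta$. They attain it at smoothness $2\beta+a$ if and only if every client's covariate density lies in the Besov space $B^a_{2,\infty}$; for $a\ge\beta$, the converse assumes a small stepsize. Clients that occupy disjoint regions therefore saturate at $2\beta+1/2$ or earlier, and they reach this level exactly when the regions have finite perimeter. Beyond saturation, a vanishing stepsize restores the minimax rate, but needs polynomially more communication than gradient descent. The federation gain of every client can tend to zero even when all clients have the same target and nearly identical covariate distributions.

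## 1 Introduction

In federated learning, a parameter server trains a common model on data that remain with the clients. FedAvg [11] lets each client take $s$ gradient steps of size $\eta$ between aggregations, and FedProx [7] uses a proximal step instead. For $s=1$, FedAvg is gradient descent on the pooled data. In the other cases, the iterates generally miss the stationary points of the pooled empirical risk [14].

Su, Xu and Yang [17] showed that this does little statistical harm in kernel regression. If the clients share a target in the RKHS, then however the covariates are divided, both algorithms obey the error bound of early-stopped gradient descent up to a factor that is bounded when $\eta s$ is. For FedAvg, the bound is reached in $s$ times fewer rounds.

That comparison uses only membership in the RKHS. Yet gradient descent is valued because it does not *saturate*: it exploits any amount of additional smoothness [9], whereas kernel ridge regression stops improving at twice the smoothness of the RKHS [8]. *Do FedAvg and FedProx inherit this ability, and if not, which feature of the federation limits them?*

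A small example shows that they need not. Two clients sample the two halves of a circle uniformly, use the periodic Laplace kernel, and observe the same function $\sin 2\pi x$ in noise. For every fixed $\eta\in(0,1)$, Example 1 gives the following.

| | $s=1$ | $s=2$ |
|---|---|---|
| Squared error after $t$ rounds, infinite data | $e^{-\Theta(t)}$ | $\Theta(t^{-5/2})$ |
| Risk with $N$ samples, best stopping time | $O(\sqrt{\log N}/N)$ | $\Theta(N^{-5/6})$ |

The second local step leaves a jump in the model's second derivative where the two regions meet. Neither the target nor the pooled distribution has a singularity there, and later rounds remove it slowly.

**Contributions.** We work with a Sobolev RKHS of order $\beta$ in dimension $d$, and a target of smoothness $\nu$.

Theorem 1 characterizes minimax optimality by the smoothness of the client densities. Its converse rests on Lemma 2, which reconstructs the densities from the errors made on finitely many Fourier modes, and so rules out cancellation among clients.

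When the densities have smoothness exactly $a$, Theorem 2 shows that both algorithms behave as if the target had smoothness $\min\{\nu,2\beta+a\}$, even with oracle stopping. For $\nu>2\beta+a$, Theorem 3 shows that regaining the minimax rate by retuning takes $\Theta(N^{(\nu-a)/(2\nu+d)})$ rounds, while $s=1$ needs only $O(N^{2\beta/(2\nu+d)})$. Corollaries 1 and 2 treat disjoint regions and federation gains. None of these rates has a logarithmic gap.

### 1.1 Related work

**On FedAvg and FedProx.** For quadratic losses, local updates optimize a surrogate objective [2, 14]. The displacement of its minimizer has recently been bounded sharply [18]. In our setting the population displacement is zero, and the loss arises along the trajectory.

The closest results are [17], which treats $\nu=\beta$, and Park, Hong and Hwang [13]. The latter obtain nearly optimal rates for a distillation variant of FedAvg under source conditions corresponding to $\beta\le\nu\le2\beta$. Both allow general kernels and any number of clients. We address $\nu>2\beta$, and show that no guarantee for FedAvg under arbitrary heterogeneity can extend the minimax rate to this range. One-shot averaging of gradient descent on identically distributed data does not saturate [10].

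**Saturation.** Converse and saturation theorems are classical for Tikhonov regularization [12], and the statistical lower bound for kernel ridge regression is in [8]. Boundary effects limit smoothing splines in a related way [15]. For stochastic gradient descent, a sufficiently small stepsize can prevent saturation [4]. Comparing the smoothness scales of a preconditioned and an unpreconditioned iteration is a standard device in inverse problems [3, 6], and we use it here. The saturation level we find depends on how the data are divided, with the kernel and the pooled distribution held fixed.

## 2 Problem Formulation

**System model.** There are $M$ clients, and client $i$ holds $n_i=w_iN$ samples. The number $M$ and the positive rational weights $w_i$, which sum to one, are fixed. The total $N$ is large and makes every $n_i$ an integer.

**Data heterogeneity.** Client $i$ observes
$$y_{ij}=f^*(x_{ij})+\xi_{ij},\qquad 1\le j\le n_i .$$
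Here $x_{ij}$ has density $p_i$ on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, the noise is $\mathcal N(0,\sigma^2)$ with $\sigma>0$, and all these variables are independent. We assume
$$\sum_i w_ip_i=1. \tag{1}$$
Thus the pooled distribution is uniform and each $p_i$ is bounded. There is no model heterogeneity.

**Non-parametric regression.** Let $\beta>d/2$, and let $|\omega|$ be the maximum norm of $\omega\in\mathbb Z^d$. The kernel is
$$k(x,y)=\sum_{\omega}\mu_\omega e^{2\pi \mathrm i\,\omega\cdot(x-y)},\qquad \mu_\omega=\mu_{-\omega}\asymp(1+|\omega|)^{-2\beta},$$
with $k>0$ and $k(x,x)=1$. Periodic Matérn kernels are examples. Let $\Sigma$ be the integral operator of $k$, and define the Sobolev norms by $\|f\|_{H^c}=\|\Sigma^{-c/(2\beta)}f\|_2$. The RKHS is $\mathcal H=H^\beta$. It satisfies $\|f\|_\infty\le\|f\|_{\mathcal H}$ and $\langle f,\Sigma g\rangle_{\mathcal H}=\langle f,g\rangle_2$.

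For $\nu\ge\beta$, the minimax squared $L^2$ risk over the unit ball of $H^\nu$ is of order
$$\rho_N(\nu)=N^{-2\nu/(2\nu+d)}$$
[16]. The usual Fano lower bound applies to our design because, by (1), the Kullback–Leibler divergence between targets $f$ and $g$ is $N\|f-g\|_2^2/(2\sigma^2)$.

**Additional notation.** Write $k_x=k(x,\cdot)$. Let $f_{\le K}$ be the part of $f$ with frequencies $|\omega|\le K$, and let $f_{>K}=f-f_{\le K}$. For $a>0$, the Besov space $B^a=B^a_{2,\infty}$ has norm
$$\|f\|_{B^a}=\|f\|_2+\sup_{K\ge1}K^a\|f_{>K}\|_2 .$$
We have $H^a\subset B^a\subset H^b$ for $b<a$. The densities have *exact smoothness $a$* if $\max_i\|(p_i)_{>K}\|_2\asymp K^{-a}$ for $K\ge1$. A *mode* is a nonzero function $\cos(2\pi\omega\cdot x)$ or $\sin(2\pi\omega\cdot x)$.

## 3 FedAvg and FedProx

Let $\ell_i(f)=\frac1{2n_i}\sum_j(f(x_{ij})-y_{ij})^2$. Starting from $f_0=0$, the server sets $f_t=\sum_iw_if_{i,t}$.

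**FedAvg.** The model $f_{i,t}$ results from $s$ gradient steps on $\ell_i$ in $\mathcal H$, started at $f_{t-1}$, with stepsize $\eta\in(0,1)$. We put
$$L(z)=(1-\eta z)^s,\qquad \tau=\eta s,\qquad \delta=\eta(s-1)/2.$$

**FedProx.** The model $f_{i,t}$ minimizes $\ell_i(f)+\frac1{2\eta}\|f-f_{t-1}\|_{\mathcal H}^2$, where $\eta>0$. We put
$$L(z)=(1+\eta z)^{-1},\qquad \tau=\delta=\eta.$$

A *tuning* is a choice of algorithm and parameters. Gradient descent has $\delta=0$, and every other tuning has $\tau/4\le\delta\le\tau$.

Throughout, $\tau\le\bar\tau$ for an arbitrary constant $\bar\tau$, and $\kappa=1+\bar\tau$. This is the regime in which the bounds of [17] are rate-optimal. Constants in $\lesssim$ and $\asymp$ may depend on $k$, $\sigma$, the weights, the densities, the smoothness indices and $\bar\tau$, but not on $N$, $t$ or the tuning. When we *fix* a tuning, we take $\bar\tau=\tau$ and allow constants to depend on it.

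Define $r$ and $q$ by
$$L(z)=1-\tau z\,r(z),\qquad r(z)=1-\delta z\,q(z),$$
with $q=1$ if $\delta=0$. On $[0,1]$,
$$1/\kappa\le r\le q\le1,\qquad q(0)=1,\qquad |q'|\le\tau. \tag{2}$$
Indeed, $L(z)\le(1+\tau z)^{-1}$ gives $r\ge1/\kappa$. For FedProx, $q=r=L$. For FedAvg, $r$ and $q$ are averages of $(1-\eta z)^l$ over $0\le l<s$. The weights are uniform for $r$ and proportional to $s-1-l$ for $q$.

## 4 Recursive Dynamics of FedAvg and FedProx

This section reduces the risk to a deterministic recursion. The proofs are in Appendix A.

Let $\Sigma_if=\Sigma(p_if)$. This operator maps $L^2$ into $H^{2\beta}$. On $\mathcal H$, it is the covariance operator of client $i$ and has spectrum in $[0,1]$. With infinite data, the error after $t$ rounds is
$$e_t=\bar{\mathcal L}^{\,t}f^*,\qquad \bar{\mathcal L}=\sum_iw_iL(\Sigma_i).$$
Define the following operators on $L^2$:
$$Q_i=q(\Sigma_i)\Sigma_i,\qquad Dh=\sum_iw_i\,p_i\,Q_ih,\qquad P=I-\delta D,\qquad S=\Sigma P. \tag{3}$$
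The operator $P$ is a normalized population version of the block matrix $P$ of [17], and the next lemma is the counterpart of their representation.

**Lemma 1.** *The operator $P$ is self-adjoint on $L^2$, with $\kappa^{-1}I\preceq P\preceq I$. The operator $S$ is compact and self-adjoint for the inner product $\langle\cdot,P\cdot\rangle_2$, with eigenvalues in $(0,\min\{1,1/\tau\}]$. Moreover,*
$$e_t=(I-\tau S)^tf^*,\qquad \|e_t\|_2\le\sqrt\kappa\,\|e_m\|_2\quad\text{for } m\le t. \tag{4}$$

Although $P$ is well conditioned, it need not preserve smoothness, because the last operation in $D$ is multiplication by $p_i$.

Round $t$ resolves frequencies up to about $K_t$, and its risk is described by $\Phi(t)$, where
$$K_t=(1+\tau t)^{1/(2\beta)},\qquad \Phi(t)=\|e_t\|_2^2+K_t^d/N .$$

**Proposition 1.** *The following hold with constants that also depend on an upper bound for $\|f^*\|_{\mathcal H}$.*

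1. *If $K_t\le N^{1/(2\beta+d)}$, then $\mathbb E\|f_t-f^*\|_2^2\lesssim\Phi(t)$.*
2. *For every $t$, $\ \min\{\Phi(t),\rho_N(\beta)\}\lesssim\mathbb E\|f_t-f^*\|_2^2+1/N$.*
3. *For a fixed tuning and a fixed $f^*\in H^{2\beta}$,*
$$\min\{\inf_t\Phi(t),\rho_N(\beta)\}\lesssim R^{\sf Or}(f^*)+1/N,\quad\text{where}\quad R^{\sf Or}(f^*)=\mathbb E_{\bf x}\inf_t\mathbb E_\xi\|f_t-f^*\|_2^2 .$$

The oracle risk $R^{\sf Or}$ lets the stopping time depend on the covariates and on $f^*$. It is therefore a lower bound on the risk of the stopping rule in [17].

## 5 Convergence Results

### 5.1 Convergence of the population error

Each derivative of the densities allows the algorithms to use one more derivative of the target. The proofs for this subsection are in Appendix B.

**Proposition 2.** *If $0\le\nu\le2\beta$, or if $\nu=2\beta+a$ and all $p_i\in B^a$, then*
$$\|e_t\|_2\lesssim K_t^{-\nu}\|f^*\|_{H^\nu}. \tag{5}$$
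*If all $p_i\in B^a$, $\nu>2\beta+a$ and $\tau\le1$, then*
$$\|e_t\|_2\lesssim\big(K_t^{-\nu}+\delta K_t^{-2\beta-a}\big)\|f^*\|_{H^\nu}. \tag{6}$$

The converse is harder. The singularities of the densities cancel in (1), and we must show that they cannot also cancel in $D$. For a mode $f$, put $h_f=S^{-1}f$. By (4), this is the accumulated error $\sum_{t\ge0}\tau e_t$ for the target $f$.

**Lemma 2 (Reconstruction of the densities).** *There is a finite set $\mathcal F$ of modes such that, for every tuning with $\tau\le\bar\tau$,*
$$p_i=\phi_i+\sum_{f\in\mathcal F}\phi_{if}\,Dh_f,\qquad 1\le i\le M, \tag{7}$$
*where the functions $\phi_i,\phi_{if}$ have $H^\beta$ norms $\lesssim1$.*

*Moreover, there is $\tau_0>0$, depending only on the kernel, weights and densities, with the following property. If $\bar\tau\le\tau_0$, then (7) can be chosen so that these functions have $H^{b+\beta}$ norms $\lesssim1$ whenever all $p_i\in H^b$, $b\ge0$.*

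Our lower bounds at smoothness $a$ need coefficients smoother than $a$. They therefore assume
$$a<\beta\qquad\text{or}\qquad\bar\tau\le\tau_0. \tag{R}$$

**Proposition 3.** *Assume (R) and $\delta>0$.*

1. *Fix the tuning. If $\|e_t\|_2=O(K_t^{-2\beta-a})$ for every $f^*\in\mathcal F$, then all $p_i\in B^a$.*
2. *If the densities have exact smoothness $a$, then $\max_{f^*\in\mathcal F}\|e_t\|_2\gtrsim\delta K_t^{-2\beta-a}$ for all $t\ge0$.*

### 5.2 Convergence of the prediction error

The proofs of the remaining results are in Appendix C. Define
$$R^{\sf Fed}(\nu)=\inf_{t\ge0}\ \sup_{\|f^*\|_{H^\nu}\le1}\mathbb E\|f_t-f^*\|_2^2 .$$
For $s=1$ we have $S=\Sigma$, so (5) holds for every $\nu$ and all densities. By Proposition 1, gradient descent with a fixed stepsize attains $\rho_N(\nu)$ in $O(N^{2\beta/(2\nu+d)})$ rounds for every $\nu\ge\beta$.

**Theorem 1 (Criterion for optimality).** *Fix a tuning of FedProx, or of FedAvg with $s\ge2$.*

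1. *If $\beta\le\nu\le2\beta$, then $R^{\sf Fed}(\nu)\asymp\rho_N(\nu)$ for all densities.*
2. *Let $\nu=2\beta+a$ with $a>0$. If all $p_i\in B^a$, then $R^{\sf Fed}(\nu)\asymp\rho_N(\nu)$.*
3. *Conversely, let $\nu=2\beta+a$ and assume (R). If $R^{\sf Fed}(\nu')=O(\rho_N(\nu))$ for some $\nu'\ge\nu$, then all $p_i\in B^a$.*

**Theorem 2 (Exact saturation).** *Fix a tuning as in Theorem 1. Suppose that the densities have exact smoothness $a$ and that (R) holds. Put $\nu^*=2\beta+a$. Then, for every $\nu\ge\beta$,*
$$R^{\sf Fed}(\nu)\asymp\rho_N(\min\{\nu,\nu^*\}).$$
*Moreover, $\max_{f^*\in\mathcal F}R^{\sf Or}(f^*)\asymp\rho_N(\nu^*)$.*

Two features of these results are worth noting.

- The hard targets are finitely many eigenfunctions of the kernel, independent of $N$. Gradient descent learns each of them with risk $O((\log N)^{d/(2\beta)}/N)$ in $O(\log N)$ rounds.
- The exponent depends on the regularity of the heterogeneity, whatever its size. Infinitely differentiable densities never cause saturation, however far apart they are.

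By (6), one can escape saturation by letting the stepsize vanish with $N$. The next theorem gives the cost.

**Theorem 3 (Communication beyond saturation).** *Suppose that the densities have exact smoothness $a$, that (R) holds, and that $\nu>\nu^*=2\beta+a$. Let the tuning and the number of rounds $t$ depend on $N$, subject to $\delta>0$ and $\tau\le\bar\tau$. If*
$$\sup_{\|f^*\|_{H^\nu}\le1}\mathbb E\|f_t-f^*\|_2^2=O(\rho_N(\nu)),$$
*then*
$$t=\Omega\big(N^{(\nu-a)/(2\nu+d)}\big).$$
*This order is attained by every tuning with $\tau=N^{-(\nu-\nu^*)/(2\nu+d)}$.*

Compared with $s=1$, local updates thus multiply the number of rounds by at least the order $N^{(\nu-\nu^*)/(2\nu+d)}$. The exponent tends to $1/2$ as $\nu\to\infty$.

**Remark 1 (Scope).** We do not treat a growing number of clients or $\tau\to\infty$. For $a\ge\beta$, the lower bounds are proved only for $\tau\le\tau_0$.

#### 5.2.1 Covariate heterogeneity with disjoint regions

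Since $\beta>1/2$, condition (R) always holds at $a=1/2$.

**Corollary 1.** *Let $M\ge2$ and $p_i=\mathbf 1_{\Omega_i}/w_i$ for a measurable partition of $\mathbb T^d$. Fix any tuning with $\delta>0$.*

1. *The rate $\rho_N(\nu)$ is not attained for any $\nu>2\beta+1/2$.*
2. *It is attained at $\nu=2\beta+1/2$ if and only if every $\Omega_i$ has finite perimeter. In that case the densities have exact smoothness $1/2$, and*
$$R^{\sf Fed}(\nu)\asymp N^{-(4\beta+1)/(4\beta+1+d)}\qquad\text{for all }\nu\ge2\beta+1/2 .$$

**Example 1 (Two half circles).** Let $d=\beta=1$ and $\mu_\omega\propto(1+4\pi^2\omega^2)^{-1}$. Take $\Omega_1=[0,\frac12)$, $\Omega_2=[\frac12,1)$ and $f^*(x)=\sin2\pi x$. For $s=2$ and any fixed $\eta$, one can take $\mathcal F=\{f^*\}$. Hence $\|e_t\|_2^2\asymp t^{-5/2}$ and $R^{\sf Or}(f^*)\asymp N^{-5/6}$. For $s=1$ we have $e_t=(1-\eta\mu_1)^tf^*$, and Proposition 1 gives risk $O(\sqrt{\log N}/N)$.

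#### 5.2.2 Covariate heterogeneity with nearly identical densities

**Example 2 (A small rough perturbation).** Let $w_1=w_2=1/2$. For $a\in(0,\beta)$ and small $\varepsilon>0$, put
$$p_{1,2}(x)=1\pm\varepsilon\sum_{j\ge1}2^{-ja}\cos(2\pi2^jx_1).$$
These densities have exact smoothness $a$ and are uniformly within $O(\varepsilon)$ of each other. Every fixed tuning with $\delta>0$ saturates at $2\beta+a$. Since $a$ can be arbitrarily small, the range in Theorem 1(1) cannot be enlarged.

### 5.3 Characterization of federation gains

Su, Xu and Yang define a client's federation gain as its local minimax risk divided by the federated risk. We use this ratio with $L^2$ loss and the unit ball of $H^\nu$:
$${\sf FG}_j(\nu)=R_j^{\sf Loc}(\nu)/R^{\sf Fed}(\nu).$$
Here $R^{\sf Loc}_j(\nu)$ is the minimax risk of estimators that use only the data of client $j$.

**Corollary 2.** *In the setting of Theorem 2, suppose that $p_j$ is bounded away from zero. Then ${\sf FG}_j(\nu)\asymp1$ for $\beta\le\nu\le\nu^*$, whereas*
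$${\sf FG}_j(\nu)\asymp\rho_N(\nu)/\rho_N(\nu^*)\to0\qquad\text{for }\nu>\nu^* .$$

In Example 2 this applies to both clients. For $\nu>\nu^*$, each would do polynomially better alone.

## Appendix A: Missing Proofs in Section 4

We use two elementary bounds throughout. For $0\le z\le\min\{1,1/\tau\}$, $\theta\ge0$ and $c>0$,
$$z^\theta(1-\tau z)^t\lesssim K_t^{-2\beta\theta},\qquad \sum_{m\ge t}\tau K_m^{-2\beta-c}\lesssim K_t^{-c}. \tag{8}$$

**Proof of Lemma 1.** For $f\in\mathcal H$ we have $\Sigma_ir(\Sigma_i)f=\Sigma\big(p_i(f-\delta Q_if)\big)$. Averaging and using (1) gives $\bar{\mathcal L}=I-\tau\Sigma P$. Hence, for $f,g\in\mathcal H$,
$$\langle g,Pf\rangle_2=\sum_iw_i\langle g,\Sigma_ir(\Sigma_i)f\rangle_{\mathcal H}.$$
This form is symmetric. For $g=f$ it lies between $\|f\|_2^2/\kappa$ and $\|f\|_2^2$, by (2) and $\sum_iw_i\Sigma_i=\Sigma$. The claims about $P$ follow by density.

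The operator $S$ is compact because $\Sigma$ is. The identity $\langle Sf,Pg\rangle_2=\langle\Sigma Pf,Pg\rangle_2$ shows that it is self-adjoint for the stated inner product, with eigenvalues in $(0,1]$. Its eigenfunctions lie in $\mathcal H$, where $I-\tau S=\bar{\mathcal L}\succeq0$, so its eigenvalues are also at most $1/\tau$. Thus $I-\tau S$ is a contraction for this inner product, which gives (4). ∎

**Proof of Proposition 1.** All operators in this proof act on $\mathcal H$. Put
$$\hat\Sigma_i=\frac1{n_i}\sum_jk_{x_{ij}}\otimes k_{x_{ij}},\qquad \hat\Sigma=\sum_iw_i\hat\Sigma_i,\qquad \hat S=\sum_iw_i\hat\Sigma_ir(\hat\Sigma_i).$$
Let $\mathcal L=\sum_iw_iL(\hat\Sigma_i)=I-\tau\hat S$. Unrolling the local updates, as in [17, Proposition 1], gives
$$f_t-f^*=\mathcal L(f_{t-1}-f^*)+\tau\zeta,\qquad \zeta=\frac1N\sum_{i,j}\xi_{ij}\,r(\hat\Sigma_i)k_{x_{ij}} .$$
Therefore $f_t-f^*=-\mathcal L^tf^*+\gamma_t(\hat S)\zeta$, where $\gamma_t(z)=(1-(1-\tau z)^t)/z$.

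Given the covariates, $\zeta$ has covariance $\frac{\sigma^2}N\sum_iw_i\hat\Sigma_ir(\hat\Sigma_i)^2$. This lies between $\frac{\sigma^2}{\kappa N}\hat S$ and $\frac{\sigma^2}N\hat S$. Hence
$$\mathbb E_\xi\|f_t-f^*\|_2^2\asymp\|\mathcal L^tf^*\|_2^2+W_t/N,\qquad W_t=\operatorname{Tr}\big(\Sigma\,\hat S\gamma_t(\hat S)^2\big). \tag{9}$$
Note that $W_t$ is nondecreasing in $t$.

*A good event.* Let $\lambda_t=K_t^{-2\beta}$ and $\lambda_*=\rho_N(\beta)$. Call $t$ *early* if $\lambda_t\ge\lambda_*$, which is the condition in part 1. For every $x$ and $0<\lambda\le1$,
$$\|(\Sigma+\lambda)^{-1/2}k_x\|_{\mathcal H}^2=\sum_\omega\frac{\mu_\omega}{\mu_\omega+\lambda}=:\mathcal N(\lambda)\asymp\lambda^{-d/(2\beta)} .$$
Let $\mathcal E$ be the event that $(\Sigma+\lambda_*)^{-1/2}(\hat\Sigma-\Sigma)(\Sigma+\lambda_*)^{-1/2}$ has Hilbert–Schmidt norm at most $1/2$. This norm has mean at most $\mathcal N(\lambda_*)/\sqrt N$. It changes by at most $2\mathcal N(\lambda_*)/N$ when one covariate changes.

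Since $N/\mathcal N(\lambda_*)^2\asymp N^{(2\beta-d)/(2\beta+d)}$, the bounded differences inequality gives $\mathbb P(\mathcal E^c)\le1/N$ for large $N$. On $\mathcal E$, for all $\lambda\ge\lambda_*$,
$$\frac{\Sigma-\lambda}{2\kappa}\preceq\hat S\preceq\hat\Sigma\preceq\frac{3\Sigma+\lambda}2,\qquad\text{and so}\qquad \hat S+\lambda\succeq\frac{\Sigma+\lambda}{2\kappa}. \tag{10}$$

*Variance.* Work on $\mathcal E$, with $t$ early and $\lambda=\lambda_t$. Since $z\gamma_t(z)^2\le\min\{\tau t,1/z\}\le2/(z+\lambda)$, (10) gives $W_t\le4\kappa\mathcal N(\lambda)\lesssim K_t^d$.

For a lower bound, suppose $\tau t\ge1$. Let $v$ be a unit eigenvector of $\hat S$ with eigenvalue $z\ge\lambda$. By (10), $\langle v,\Sigma v\rangle_{\mathcal H}\ge z/3$, so $v$ contributes at least $(1-e^{-1/2})^2/3$ to $W_t$. By (10) and the min–max principle, there are at least $\#\{\omega:\mu_\omega\ge(2\kappa+1)\lambda\}$ such eigenvalues. This number is $\gtrsim K_t^d$ once $K_t$ exceeds a constant. Using monotonicity for times that are not early, we obtain on $\mathcal E$
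$$\min\{K_t^d,N\lambda_*\}\lesssim W_t+1\qquad\text{for all }t. \tag{11}$$

*Fluctuation of the design.* We claim that, for deterministic $g\in\mathcal H$ and $\lambda\in[\lambda_*,1]$,
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\|(\Sigma+\lambda)^{-1/2}(\mathcal L-\bar{\mathcal L})g\|_{\mathcal H}^2\Big]\lesssim\tau^2\,\frac{\mathcal N(\lambda)}N\|g\|_2^2 . \tag{12}$$
Use telescoping for FedAvg and the resolvent identity for FedProx. In both cases, $(\mathcal L-\bar{\mathcal L})g$ is $-\tau$ times an average of terms
$$\sum_iw_i\psi(\hat\Sigma_i)z_i,\qquad z_i=(\hat\Sigma_i-\Sigma_i)\chi(\Sigma_i)g,$$
where $|\chi|\le1$ and $0\le1-\psi(z)\le\tau z$ on $[0,1]$. The $z_i$ are independent and centered, and $\int(\chi(\Sigma_i)g)^2p_i\le\int g^2p_i$. Thus
$$\mathbb E\Big\|(\Sigma+\lambda)^{-1/2}\sum_iw_iz_i\Big\|_{\mathcal H}^2\le\frac{\mathcal N(\lambda)}N\|g\|_2^2,\qquad \mathbb E\|z_i\|_{\mathcal H}^2\lesssim\frac{\|g\|_2^2}N .$$
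For the remaining part, Cauchy–Schwarz gives, for every $v\in\mathcal H$,
$$\Big|\Big\langle v,\sum_iw_i(1-\psi)(\hat\Sigma_i)z_i\Big\rangle_{\mathcal H}\Big|\le\tau\langle v,\hat\Sigma v\rangle_{\mathcal H}^{1/2}\Big(\sum_iw_i\|z_i\|_{\mathcal H}^2\Big)^{1/2}.$$
Together with (10), these bounds prove (12).

Set $Z_t=\mathbf 1_{\mathcal E}\|\mathcal L^tf^*-e_t\|_2^2$ for early $t$, and $Z_t=0$ otherwise. We have
$$\mathcal L^tf^*-e_t=\sum_{m<t}\mathcal L^{t-1-m}(\mathcal L-\bar{\mathcal L})e_m .$$
For early $t$ and $j\le t$, (8) gives $\|(\hat S+\lambda_t)\mathcal L^j\|\lesssim\lambda_j$. By (10), it follows that $\|\mathcal L^jv\|_2\lesssim\lambda_j\|(\Sigma+\lambda_t)^{-1/2}v\|_{\mathcal H}$ on $\mathcal E$. Minkowski's inequality and (12) now yield
$$\mathbb EZ_t\lesssim\frac{K_t^d}N\Big(\sum_{m<t}\tau\lambda_{t-1-m}\|e_m\|_2\Big)^2 .$$

Bound (5), proved independently in Appendix B, gives $\|e_m\|_2\lesssim\lambda_m^\theta$. Here $\theta=1/2$ for $f^*\in\mathcal H$ and $\theta=1$ for $f^*\in H^{2\beta}$. Splitting the sum at $t/2$ gives
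$$\mathbb EZ_t\lesssim N^{-1}\lambda_t^{2\theta-d/(2\beta)}\log^2(e/\lambda_t).$$
Since $d<2\beta$, we get $\mathbb EZ_t\lesssim1/N$. In the setting of part 3, we even get $\sum_t\mathbb EZ_t\lesssim1/N$.

*Conclusion.* For early $t$, the right side of (9) is always at most $\|f^*\|_{\mathcal H}^2+\tau t/N\lesssim1$. So $\mathcal E^c$ contributes $O(1/N)$, and part 1 follows. On $\mathcal E$, (9) and (11) give, for all $t$,
$$\min\{\Phi(t),\lambda_*\}\lesssim\mathbb E_\xi\|f_t-f^*\|_2^2+Z_t+1/N .$$
Taking expectations proves part 2. For part 3, first bound $Z_t$ by $\sum_mZ_m$ and take the infimum over $t$. ∎

## Appendix B: Proofs in Section 5.1

We use three standard facts. The first two are in [1, Section 2.8] and transfer to the torus by a partition of unity.

- **(F1)** For $c>0$ and $X=H^c$ or $B^c$, we have $\|fg\|_X\lesssim\|f\|_\infty\|g\|_X+\|f\|_X\|g\|_\infty$.
- **(F2)** If $c>d/2$, $f\in H^c$ and $f\ge\varepsilon>0$, then $\|1/f\|_{H^c}$ is bounded in terms of $\varepsilon$ and $\|f\|_{H^c}$.
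- **(F3)** (Heinz–Kato [5].) Let $A_1,A_2$ be positive and self-adjoint for two equivalent inner products. Suppose they have the same domain and $\|A_1f\|\asymp\|A_2f\|$. Then the same holds for $A_1^\theta,A_2^\theta$ when $0\le\theta\le1$, with constants depending only on the given ones.

### B.1 Comparison of smoothness scales

**Lemma 3.** *Suppose all $p_i\in H^b$, where $b\ge0$, and put $\bar c=b+2\beta$.*

1. *For $0\le c\le b$, the maps $Q_i:H^c\to H^{c+\beta}$ and $P^{\pm1}:H^c\to H^c$ have norms $\lesssim1$.*
2. *For $0\le c'\le c\le\bar c$ and $j\in\{0,1\}$,*
$$\|S^j(I-\tau S)^tf\|_{H^{c'}}\lesssim K_t^{c'-c-2\beta j}\|f\|_{H^c}.$$
*If $c'<c<\bar c$, then $\|f\|_{H^c}$ may be replaced by $\|f\|_{B^c}$.*
3. *Fix the tuning. If $0<c<\bar c$ and $\|(I-\tau S)^tf\|_2=O(K_t^{-c})$, then $f\in B^c$.*

**Proof.** *Part 1.* The map $\Sigma_i:H^c\to H^{c+\beta}$ is bounded. For $c\le\beta$, this holds because $\Sigma_i$ maps $L^2$ to $H^{2\beta}$. For $c>\beta$, it holds because $H^c$ is an algebra containing $p_i$. In particular, $\Sigma_i$ is bounded on $H^{c+\beta}$.

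For FedAvg, $q(\Sigma_i)$ therefore has norm at most $\exp(\bar\tau\|\Sigma_i\|)$ on $H^{c+\beta}$. For FedProx, $g=Q_ih$ satisfies $\|g\|_{\mathcal H}\lesssim\|h\|_2$ and $g=\Sigma_i(h-\eta g)$. The bound on $Q_i$ then follows by induction on $c$ in steps of $\beta$.

By (F1), $\|Dh\|_{H^c}\lesssim\|h\|_{H^{(c-\beta)_+}}$, which bounds $P$. The function $h=P^{-1}g$ satisfies $\|h\|_2\le\kappa\|g\|_2$ and $h=g+\delta Dh$. The same induction therefore bounds $P^{-1}$.

*Part 2.* We first show that, with equality of domains,
$$\|S^{-c/(2\beta)}f\|_2\asymp\|f\|_{H^c},\qquad 0\le c\le\bar c. \tag{13}$$
For $c=2\beta$ this follows from $S^{-1}=P^{-1}\Sigma^{-1}$, and (F3) extends it to $c\le2\beta$. For larger $c$, induction in steps of $2\beta$ and part 1 give
$$\|S^{-c/(2\beta)}f\|_2\asymp\|P^{-1}\Sigma^{-1}f\|_{H^{c-2\beta}}\asymp\|f\|_{H^c}.$$
The Sobolev bound follows from (13) and (8).

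For the Besov bound, take $K=K_t$. Summing over dyadic frequency blocks gives
$$\|f_{>K}\|_{H^{c'}}\lesssim K^{c'-c}\|f\|_{B^c},\qquad \|f_{\le K}\|_{H^{\bar c}}\lesssim K^{\bar c-c}\|f\|_{B^c}.$$
Apply the Sobolev bound to the two pieces.

*Part 3.* Write $f=\sum_{j\ge0}f^{(j)}$, where $f^{(j)}$ is the component on the eigenvalues of $S$ in $(2^{-2\beta(j+1)},2^{-2\beta j}]$. The hypothesis at $t=\lceil2^{2\beta j}\rceil$ gives $\|f^{(j)}\|_2=O(2^{-jc})$. By (13), $\|f^{(j)}\|_{H^{\bar c}}=O(2^{j(\bar c-c)})$. Hence
$$\|f_{>K}\|_2=O\Big(\sum_j\min\{2^{-jc},K^{-\bar c}2^{j(\bar c-c)}\}\Big)=O(K^{-c}).\qquad ∎$$

### B.2 Proof of Proposition 2

For $\nu\le2\beta$, apply Lemma 3(2) with $b=0$.

Now let all $p_i\in B^a$. Set $b=(a-\beta/2)_+$, so that $b<a<b+\beta$. Lemma 3(1) and (F1) give
$$\|Dv\|_{B^a}+\|Dv\|_\infty\lesssim\|v\|_{H^b}. \tag{14}$$
Suppose $\|f^*\|_{H^{2\beta+a}}\le1$. The function $h=P^{-1}\Sigma^{-1}f^*$ is bounded in $H^b$. It is then bounded in $B^a$, because $h=\Sigma^{-1}f^*+\delta Dh$. Since $e_t=S(I-\tau S)^th$, Lemma 3(2) yields
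$$\|e_t\|_2\lesssim K_t^{-2\beta-a},\qquad\|e_t\|_{H^b}\lesssim K_t^{-2\beta-(a-b)}. \tag{15}$$
This proves (5).

Unrolling $e_{t+1}=(I-\tau\Sigma)e_t+\tau\delta\Sigma De_t$ gives
$$e_t=(I-\tau\Sigma)^tf^*+\delta\sum_{m<t}\tau\,\Sigma(I-\tau\Sigma)^{t-1-m}De_m. \tag{16}$$
For (6), assume $\tau\le1$ and $\|f^*\|_{H^\nu}\le1$. The first term is $O(K_t^{-\nu})$ by (8). Splitting Fourier series at $K_j$ gives, for any $c>0$,
$$\|\Sigma(I-\tau\Sigma)^jv\|_2\lesssim K_j^{-2\beta-c}\|v\|_{B^c}.$$

For the terms with $m<t/2$, take $c=a$. By (8), (14) and (15), $\sum_m\tau\|De_m\|_{B^a}\lesssim1$, so these terms total $O(\delta K_t^{-2\beta-a})$.

For the terms with $m\ge t/2$, take $c=\min\{a,\beta/2\}$. Bound (14), with $c$ in place of $a$, gives $\|De_m\|_{B^c}\lesssim\|e_m\|_2\lesssim K_t^{-2\beta-a}$. By (8), these terms also total $O(\delta K_t^{-2\beta-a})$. ∎

### B.3 Proof of Lemma 2

Write $p=(p_1,\dots,p_M)$. For a mode $f$, define
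$$v_f=(w_iQ_ih_f)_{i\le M}\in\mathcal H^M,\qquad\text{so that}\qquad v_f\cdot p=Dh_f .$$
Call $u\in\mathcal H^M$ a *relation* if $u\cdot p$ is constant almost everywhere. We will find a finite set $\mathcal F$ of modes, a finite set $\mathcal U$ of relations, and $\varepsilon>0$ such that
$$G(x):=\sum_{f\in\mathcal F}v_f(x)v_f(x)^\top+\sum_{u\in\mathcal U}u(x)u(x)^\top\succeq\varepsilon I \tag{17}$$
for all $x$ and all tunings with $\tau\le\bar\tau$.

*A compact parameter set.* Let $\Theta$ consist of the pairs $(\delta,q)$ for which $\delta\in[0,\bar\tau]$, $q$ is $\bar\tau$-Lipschitz on $[0,1]$, and both $q(z)$ and $1-\delta zq(z)$ lie in $[1/\kappa,1]$. This set contains all our tunings by (2). It is compact in the uniform norm by Arzelà–Ascoli.

Definitions (3) make sense on $\Theta$, and the proof of Lemma 1 gives $P\succeq I/\kappa$ there. Consequently, $v_f(x)$ is jointly continuous in $(\delta,q,x)$.

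*Spanning at one point.* Fix $(\delta,q,x)$ and put $k_i=q(\Sigma_i)k_x\in\mathcal H$. Then
$$Q_ih(x)=\int k_i\,p_i\,h,\qquad k_i(x)=\langle k_x,q(\Sigma_i)k_x\rangle_{\mathcal H}\ge1/\kappa .$$
Suppose a nonzero $c\in\mathbb R^M$ is orthogonal to $v_f(x)$ for every mode $f$. The functions $h_f=P^{-1}\Sigma^{-1}f$ span a dense subspace of $L^2$, so
$$\sum_ic_iw_ik_i\,p_i=0\quad\text{almost everywhere}. \tag{18}$$
Thus $u=(c_iw_ik_i)_i$ is a relation, and
$$c\cdot u(x)=\sum_iw_ic_i^2k_i(x)>0.$$
It follows that the values at $x$ of the fields $v_f$ and of the relations together span $\mathbb R^M$.

Finitely many of them suffice, and by continuity the same ones work near $(\delta,q,x)$. Compactness of $\Theta\times\mathbb T^d$ proves (17).

*Small stepsizes.* At $(\delta,q)=(0,1)$, every $k_i$ equals the positive function $k_x$. Dividing (18) by it shows that the constant vector $(c_iw_i)_i$ is a relation. Its inner product with $c$ is positive. Hence (17) holds at $(0,1)$, for all $x$, with only constant vectors in $\mathcal U$.

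Every tuning has $\delta\le\tau$ and $\|q-1\|_\infty\le\tau$. By continuity, the same finite family works for all $\tau\le\tau_0$, for some $\tau_0>0$.

*Reconstruction.* The definition of $G$ gives
$$p=G^{-1}\Big(\sum_{u\in\mathcal U}(u\cdot p)\,u+\sum_{f\in\mathcal F}(Dh_f)\,v_f\Big),$$
which is (7). All the fields are bounded in $H^\beta$. If the relations are constant and all $p_i\in H^b$, then Lemma 3(1) bounds all the fields in $H^{b+\beta}$. Cramer's rule, (17), (F1) and (F2) give the same bounds for the coefficients. ∎

### B.4 Proof of Proposition 3

*Part 1.* For $f\in\mathcal F$, the hypothesis and (8) give
$$\|(I-\tau S)^th_f\|_2=\Big\|\sum_{m\ge t}\tau e_m\Big\|_2=O(K_t^{-a}).$$
Suppose all $p_i\in H^b$, as is true for $b=0$, and let $c=\min\{a,b+\beta\}$. Lemma 3(3) gives $h_f\in B^c$. Therefore
$$Dh_f=(h_f-\Sigma^{-1}f)/\delta\in B^c\cap L^\infty.$$
Lemma 2 and (F1) now give $p_i\in B^c$ for all $i$.

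If $a<\beta$, the step with $b=0$ finishes the proof. Otherwise $\bar\tau\le\tau_0$ by (R), and we repeat the step with $b+\beta/2$ in place of $b$ until $c=a$.

*Part 2.* Let $b=(a-\beta/2)_+$. We first show that the functions $Dh_f$ inherit the roughness of the densities. By (R), the coefficients in (7) are bounded in $L^\infty\cap H^{a'}$ for some $a'>a$. By (14), each $g=Dh_f$ is bounded in $L^\infty\cap B^a$.

For a coefficient $\phi$, write
$$\phi g=\phi_{\le K}\,g_{\le K}+\phi\,g_{>K}+\phi_{>K}\,g_{\le K}.$$
The first term has no frequency above $2K$. The Dirichlet kernel bound gives $\|g_{\le K}\|_\infty\lesssim\log^dK$ for $K\ge2$. Hence (7) implies
$$K^{-a}\lesssim\max_i\|(p_i)_{>2K}\|_2\lesssim\max_{f\in\mathcal F}\|(Dh_f)_{>K}\|_2+K^{-a'}\log^dK .$$
On the other hand, $\|(Dh_f)_{>RK}\|_2\lesssim(RK)^{-a}$. Fix a large constant $R$, and let $\Pi$ project onto the frequencies $K<|\omega|\le RK$. For every sufficiently large $K$, some $f\in\mathcal F$ then satisfies
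$$\|\Pi Dh_f\|_2\gtrsim K^{-a}. \tag{19}$$

Next we show that this part of the error survives until round $t\ge1$. Take $K=\Lambda K_t$ for a large constant $\Lambda$, and take $f^*=f$ from (19). Since $\mathcal F$ is finite, $\Pi f=0$. Identity (16) becomes
$$\delta^{-1}\Sigma^{-1}\Pi e_t=\sum_{m<t}\tau(I-\tau\Sigma)^{t-1-m}\Pi De_m .$$
Compare this with $\Pi Dh_f=\sum_{m\ge0}\tau\Pi De_m$.

On the range of $\Pi$ we have $\tau t\mu_\omega\lesssim\Lambda^{-2\beta}$. Each power of $I-\tau\Sigma$ above is therefore within $O(\Lambda^{-2\beta})$ of the identity. By (14) and (15), $\|\Pi De_m\|_2\lesssim K^{-a}K_m^{-2\beta-(a-b)}$. Summing with (8), we obtain
$$\|\delta^{-1}\Sigma^{-1}\Pi e_t-\Pi Dh_f\|_2\lesssim K^{-a}\big(\Lambda^{-2\beta}+K_t^{-(a-b)}\big).$$
Once $\Lambda$ and $K_t$ exceed suitable constants, this is at most half of the lower bound in (19). Then
$$\|e_t\|_2\ge\|\Pi e_t\|_2\gtrsim\delta(RK)^{-2\beta}K^{-a}\asymp\delta K_t^{-2\beta-a}.$$

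Let $t_1$ be the first time at which $K_t$ exceeds the required constant. Since $\tau\le\bar\tau$, we have $K_{t_1}\lesssim1$. The bound at earlier times follows from the bound at $t_1$ by (4). ∎

## Appendix C: Proofs in Sections 5.2 and 5.3

The error $e_t$ is linear in $f^*$, so Proposition 3 also applies to fixed nonzero multiples of the modes in $\mathcal F$. We scale them into the relevant unit ball when needed.

**Proof of Theorem 1.** For parts 1 and 2, stop at the largest $t$ with $K_t\le N^{1/(2\nu+d)}$, and apply (5) and Proposition 1(1). The minimax bound gives the matching lower bound.

For part 3, fix $f^*\in\mathcal F$. Since $\rho_N(\nu)=o(\rho_N(\beta))$, Proposition 1(2) yields times $t_N$ with $\Phi(t_N)=O(\rho_N(\nu))$. Thus, for some constant $C$,
$$K_{t_N}\le CN^{1/(2\nu+d)},\qquad\|e_{t_N}\|_2\le CN^{-\nu/(2\nu+d)}.$$
Given a large $t$, take the largest admissible $N$ with $CN^{1/(2\nu+d)}\le K_t$. Then $t\ge t_N$, and (4) gives $\|e_t\|_2=O(K_t^{-\nu})$. Proposition 3(1) completes the proof. ∎

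**Proof of Theorem 2.** Theorem 1 gives all the upper bounds, and the lower bound for $\nu\le\nu^*$.

Choose $t$ with $K_t\asymp N^{1/(2\nu^*+d)}$. By Proposition 3(2), some $f^*\in\mathcal F$ has $\|e_t\|_2^2\gtrsim\rho_N(\nu^*)$. For $m\le t$, (4) gives $\Phi(m)\gtrsim\rho_N(\nu^*)$. For $m\ge t$, the term $K_m^d/N$ gives the same bound.

Since $1/N=o(\rho_N(\nu^*))$, Proposition 1(3) yields $R^{\sf Or}(f^*)\gtrsim\rho_N(\nu^*)$. Applied to the scaled modes, this gives the lower bound on $R^{\sf Fed}(\nu)$ for every $\nu>\nu^*$. ∎

**Proof of Theorem 3.** Put $K=N^{1/(2\nu+d)}$. By Proposition 1(2), we have $K_t=O(K)$, and $\|e_t\|_2=O(K^{-\nu})$ for every $f^*\in\mathcal F$.

If $\tau t<1/2$, Lemma 1 gives $\|e_t\|_2\ge\|f^*\|_2/(2\sqrt\kappa)$, which is impossible for large $N$. So $\tau t\ge1/2$, and
$$\delta K_t^{-2\beta}\ge\frac{\tau}{4(1+\tau t)}\ge\frac1{12t}.$$
Proposition 3(2) now gives $t^{-1}K^{-a}=O(K^{-\nu})$, that is, $t=\Omega(K^{\nu-a})$.

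Conversely, take $\tau=K^{\nu^*-\nu}$ and the largest $t$ with $K_t\le K$. By (6) and Proposition 1(1), the risk is $O(\rho_N(\nu))$. The number of rounds is $t\asymp K^{2\beta}/\tau=K^{\nu-a}$. ∎

**Proof of Corollary 1.** Let $g=\mathbf 1_{\Omega_i}$ and
$$\theta(y)=\|g(\cdot+y)-g\|_1=\|g(\cdot+y)-g\|_2^2 .$$
By the standard characterizations through translations, the condition $\theta(y)=O(|y|)$ is equivalent both to finite perimeter and to $g\in B^{1/2}$.

Suppose this condition holds. Since $g$ is not constant, $\theta(y_0)>0$ for some $y_0$. The triangle inequality in $L^1$ gives $\theta(y_0/n)\ge\theta(y_0)/n$ for all integers $n\ge1$. Parseval's identity and $g\in B^{1/2}$ give
$$\theta(y)\lesssim|y|^2\sum_{|\omega|\le K}|\omega|^2|\hat g(\omega)|^2+\|g_{>K}\|_2^2\lesssim|y|^2K+\|g_{>K}\|_2^2 .$$
Taking $y=y_0/n$ with $n=\lceil CK\rceil$ and $C$ large yields $\|g_{>K}\|_2^2\gtrsim1/K$.

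Thus regions of finite perimeter give exact smoothness $1/2$, and no $p_i$ can lie in $B^a$ with $a>1/2$. Part 1 follows from Theorem 1(3) with any $a\in(1/2,\min\{\beta,\nu-2\beta\})$. Part 2 follows from Theorems 1 and 2 with $a=1/2$. ∎

**Verification of Example 1.** Write $f=f^*$. For $s=2$ we have $q=1$, so
$$Dh=2\sum_i\mathbf 1_{\Omega_i}\Sigma(\mathbf 1_{\Omega_i}h).$$
Because $k>0$, this operator preserves the property of being positive almost everywhere on $\Omega_1$ and negative almost everywhere on $\Omega_2$. By Lemma 1, $\|\delta D\|<1$, so $h_f=\mu_1^{-1}\sum_{n\ge0}(\delta D)^nf$ has this property.

The two coordinates of $v_f(x)$ therefore have strictly opposite signs at every $x$. Together with the relation $u=(1,1)$, this gives (17) with $\mathcal F=\{f\}$ for the fixed tuning. The proofs use the choice of $\mathcal F$ only through (17), so Propositions 2 and 3 and Theorem 2 apply with $\nu^*=5/2$. ∎

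**Proof of Corollary 2.** Client $j$ can estimate the Fourier coefficient of $f^*$ at $\omega$ by
$$\frac1{n_j}\sum_l\frac{y_{jl}\,e^{-2\pi \mathrm i\,\omega\cdot x_{jl}}}{p_j(x_{jl})}.$$
This estimate is unbiased and has variance $O(1/N)$. Keeping the frequencies $|\omega|\le N^{1/(2\nu+d)}$ gives $R_j^{\sf Loc}(\nu)\lesssim\rho_N(\nu)$. The reverse bound holds even with all the data. The claim now follows from Theorem 2. ∎
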